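# MEAN-CENTRIC EQUILIBRIUM AND EXACT NASH EQUILIBRIUM: A GENERIC EQUIVALENCE IN LARGE-SCALE GAMES

Claude

*Autonomous unpublished manuscript*

***Abstract*—Empirical centroid fictitious play (ECFP) lets the players of a large game learn from one population average, but what they learn is a mean-centric equilibrium (MCE), which need not be a Nash equilibrium (NE). This paper determines how far apart the two equilibrium sets are. Take any smooth anonymous game with $n$ players and a fixed number of actions, and add to the payoff of each action a random constant common to all players. With probability at least $1-\eta$, the centroid of every MCE lies within $O(1/n)$ of the centroid of an *exact* NE, and conversely. The implied constant depends only on $\eta$, the number of actions and the smoothness bound. No monotonicity, uniqueness, nondegeneracy or limiting population is assumed. If private utilities contain independent noise, the two equilibria assign the same pure action to all but a bounded number of players. For payoffs of Hölder order $s\in[1,2]$ the optimal rate is $n^{-s/2}$. For every $s<1$ the equivalence fails, already with three actions. The positive results follow from an error bound for anonymous games that is uniform in the number of players.**

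## I. INTRODUCTION

Classical fictitious play asks each agent to keep a record of every opponent, which is not feasible in a large population. Empirical centroid fictitious play (ECFP) [1], [2] replaces these records by their average. Swenson, Kar and Xavier [3] identified the outcome of this simplification in a class of potential games: the empirical frequencies approach the set of mean-centric equilibria (MCE). In an MCE, each player is optimal against opponents who are all imagined to play the population centroid. An MCE need not be a Nash equilibrium (NE), and [3] asks how well, and in which games, the two concepts approximate each other.

In terms of utilities, continuity of the payoffs is enough to make an MCE an approximate NE. Estimates of this kind are standard for mean-field approximations [4], [5]. They do not show that any NE resembles the MCE, since an approximate equilibrium can be far from every exact one [6]. Indeed, locating a point close to an exact NE is $\mathrm{FIXP}_a$-complete for three-action anonymous games [7]. Nutz, San Martin and Tan [8] exhibit a stopping game with mean-field equilibria that are not limits of its pure $n$-player equilibria.

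The closest positive results are of two kinds. Paccagnan et al. [4] bound the distance between Nash and Wardrop equilibria under strong monotonicity, which excludes the multiple equilibria typical of coordination problems. Carmona and Podczeck [9], [10] prove that generic large anonymous games have pure NE, and that equilibria of nonatomic games can be implemented asymptotically. Their statements are attached to a limiting distribution of payoff functions. Classical genericity theory [11] concerns games of one fixed size and does not control its constants as $n$ grows.

Here we compare the entire equilibrium sets, at every finite $n$, with constants that are uniform over all populations. We perturb only one number per action. The paper makes three contributions.

(i) For most perturbations, a Lipschitz anonymous game is well conditioned, independently of $n$: a payoff error $\varepsilon$ moves its set of equilibrium centroids by at most $K\varepsilon$ (Theorem 2). For smooth payoffs, the centroids of MCE, mean-field equilibria and exact NE therefore agree to order $1/n$.

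(ii) With independent noise in the private utilities, the agreement holds player by player (Theorem 3). In the smooth games of the class studied in [3], ECFP learns the strategies of an exact NE for all but $O(1)$ players.

(iii) The rates are optimal, and Lipschitz continuity is the exact threshold on the Hölder scale (Theorem 4). The constant $K$ is exponential in a power of the inverse failure probability, and this is unavoidable for Lipschitz payoffs.

The proof adapts the parametrizations of Minty [12] and of Kohlberg and Mertens [13] to reduce the whole population to one Lipschitz map in fixed dimension. That map is analyzed with Dorronsoro's estimate [14] and a stopping-time argument modeled on Jones' quantitative Sard theorem [15], [16]. The main counterexample uses a map that factors through a tree, an idea that goes back to Kaufman [17].

Section II fixes notation and Section III recalls ECFP. Section IV states and proves the main result, Section V shows that it is sharp, and Section VI concludes.

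## II. PRELIMINARIES

There are $n\ge2$ players, with common action set $\{1,\dots,m\}$, $m\ge2$. Let $\Delta\subset\mathbb R^m$ be the simplex of mixed strategies. The centroid of $p\in\Delta^n$ is $\bar p=\frac1n\sum_i p_i$. We write $\|\cdot\|$ for the Euclidean norm and $|S|$ for Lebesgue measure. For $w\in\mathbb R^m$, let $BR(w)=\arg\max_{g\in\Delta}g\cdot w$.

Given a joint action $y$, let $h_{-i}\in\Delta$ be the empirical distribution of the actions of the opponents of player $i$. We always assume the following.

**A. 1.** *There are maps $v_i:\Delta\to\mathbb R^m$ and a vector $\lambda\in\mathbb R^m$ such that the utility $u_i(y)$ is coordinate $y_i$ of $v_i(h_{-i})+\lambda$, up to a term that does not depend on $y_i$.*

We call $\lambda$ the *common shift*. In probability statements, $\lambda$ is uniform on $[-1,1]^m$. It is drawn once, before play begins.

Regularity is measured by an exponent $s\in(0,2]$ and a constant $L\geq1$.

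**A. 2.** *For all $i$ and all $x,x'\in\Delta$,*
$$\|v_i(x')-v_i(x)\|_\infty\le L\|x'-x\|^{\min(s,1)}.$$
*If $s>1$, there are also linear maps $D_{i,x}$ such that*
$$\|v_i(x')-v_i(x)-D_{i,x}(x'-x)\|_\infty\le L\|x'-x\|^s.$$

Bounded second derivatives give $s=2$. The values of $v_i$ are not bounded, so a player can be barred from an action by a large negative payoff. Shifts of a smaller amplitude $\tau$ are covered by replacing $L$ with $L/\tau$.

Let $V^N_i(p)$ be the expectation of $v_i(h_{-i})$ when the players randomize independently according to $p$, and let $V_i^M(p)=V_i^N(\bar p,\dots,\bar p)$. The two equilibrium sets are
$$NE(\lambda)=\{p:\ p_i\in BR(V^N_i(p)+\lambda)\ \ \forall i\},$$
$$MCE(\lambda)=\{p:\ p_i\in BR(V^M_i(p)+\lambda)\ \ \forall i\}.$$
For $P,P'\subset\Delta^n$, let $\bar d(P,P')$ be the Hausdorff distance between their sets of centroids.

## III. EMPIRICAL CENTROID FICTITIOUS PLAY

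Identify actions with vertices of $\Delta$, and let $q_i(t)=\frac1t\sum_{r\le t}a_i(r)$ be the empirical distribution of player $i$. A sequence of joint actions is an *ECFP process* if
$$a_i(t+1)\in BR\big(V_i^M(q(t))+\lambda\big)\quad\text{for all } i,t.$$
This rule uses the history only through the centroid $\bar q(t)$. Its convergence is known under the following assumption.

**A. 3.** *The utilities have the form $u_i(y)=f_i(y_i)+\phi(y)$, with $\phi$ invariant under permutations of the players.*

**Theorem 1** ([3, Theorem 2]). *Under A.3, the distance from $q(t)$ to $MCE(\lambda)$ tends to zero along every ECFP process.*

The shift can be absorbed into the $f_i$, so it preserves A.3. A basic example is $\phi(y)=n\psi(\bar y)$, where $\bar y$ is the empirical distribution of all $n$ actions. Then A.1 holds with
$$v_i(x)(a)=f_i(a)+\int_0^1\nabla\psi\Big(x+\frac tn(e_a-x)\Big)\cdot(e_a-x)\,dt .$$
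If $\psi$ is $C^3$, then A.2 holds with $s=2$ and with $L$ independent of $n$ and of the $f_i$.

## IV. GENERIC EQUIVALENCE OF MCE AND NE

We treat both equilibrium concepts as instances of one definition. An *$\varepsilon$-model* is a continuous map $V:\Delta^n\to(\mathbb R^m)^n$ such that
$$\|V_i(p)-v_i(\bar p)\|_\infty\le\varepsilon\quad\text{for all } i,p.$$
A model need not be anonymous. For $w\in(\mathbb R^m)^n$, define the mean regret
$$\rho(p;w,\lambda)=\frac1n\sum_{i=1}^n\Big[\max_{g\in\Delta}g\cdot(w_i+\lambda)-p_i\cdot(w_i+\lambda)\Big].$$
The equilibrium set of a model is
$$E(V,\lambda)=\{p:\ \rho(p;V(p),\lambda)=0\}.$$
It is nonempty by Kakutani's theorem. The equilibria of the $0$-model $V^0_i(p)=v_i(\bar p)$ are the *mean-field*, or Wardrop, equilibria.

**Proposition 1.** *Under A.2, both $V^N$ and $V^M$ are $\varepsilon_n$-models, where $\varepsilon_n=4Ln^{-s/2}$.*

*Proof:* Let $\nu$ be the mean of $h_{-i}$ under $p$, and suppose that $b$ opponents randomize. Then
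$$\|\nu-\bar p\|=\frac{\|\nu-p_i\|}{n}\le\frac{\sqrt2}{n},\qquad \mathbb E\|h_{-i}-\nu\|^2\le\frac{b}{(n-1)^2}\le\frac2n. \tag{1}$$
Apply A.2 at $\nu$. When $s>1$ the linear term has mean zero. In all cases, Jensen's inequality gives
$$\|V_i^N(p)-v_i(\nu)\|_\infty\le L(2/n)^{s/2}\le2Ln^{-s/2}.$$
Also $\|v_i(\nu)-v_i(\bar p)\|_\infty\le2Ln^{-s/2}$. This proves the claim for $V^N$. Evaluating at $(\bar p,\dots,\bar p)$ proves it for $V^M$. ∎

### A. Main Result

**Theorem 2.** *For all $m\ge2$, $L\ge1$ and $\eta\in(0,1)$ there is a constant*
$$K\le\exp\big(C(m,L)\,\eta^{-(m+3)}\big)$$
*with the following property. Let $n$ be arbitrary, and let $v_1,\dots,v_n$ satisfy A.2 with $s=1$. Then, for all $\lambda$ outside a set of probability at most $\eta$:*

*(i) For every $\varepsilon\ge0$, any two $\varepsilon$-models $V,V'$, and every $p\in\Delta^n$, there is $p'\in E(V',\lambda)$ with*
$$\|\bar p-\bar p'\|\le K\Big(\varepsilon+\sqrt{\rho(p;V(p),\lambda)}\Big). \tag{2}$$
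*In particular, $\bar d\big(E(V,\lambda),E(V',\lambda)\big)\le K\varepsilon$.*

*(ii) The mean-field equilibria have at most $K$ distinct centroids.*

One exceptional set serves all models and all accuracies. Taking $V'=V^N$ in (2) converts a regret bound for any learning rule into a bound on the distance to the centroid of an exact NE.

To compare individual strategies, we let the private utilities contain noise.

**A. 4.** *$v_i=v_i^\circ+\xi_i$, where the maps $v_i^\circ$ are fixed and the random vectors $\xi_1,\dots,\xi_n,\lambda$ are independent. Each difference $\xi_i(a)-\xi_i(b)$, $a\ne b$, has a density bounded by $\sigma$.*

The $\xi_i$ need not be identically distributed. Equilibria always refer to the complete-information game obtained after the draw.

**Theorem 3.** *There is a constant $K'=K'(m,L,\sigma,\eta)$ with the following property. Assume A.2 with $s=1$ and A.4, and fix $\varepsilon\ge1/n$. With probability at least $1-\eta$, for any two $\varepsilon$-models $V,V'$ and every $p\in E(V,\lambda)$, there is $p'\in E(V',\lambda)$ such that $p_i$ and $p'_i$ are the same pure action for all but $K'n\varepsilon$ players.*

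Combining these theorems with Proposition 1 and Theorem 1 gives the comparison asked for in [3].

**Corollary 1.** *Assume A.2 with $s\in[1,2]$. Each of the following holds with probability at least $1-\eta$.*

*(i) $\bar d\big(MCE(\lambda),NE(\lambda)\big)\le4LKn^{-s/2}$.*

*(ii) Under A.4, every MCE agrees with some NE, and every NE agrees with some MCE, for all but $4LK'n^{1-s/2}$ players.*

*(iii) Under A.3 and A.4, every ECFP process satisfies*
$$\limsup_{t\to\infty}\ \min_{p\in NE(\lambda)}\ \sum_{i=1}^n\|q_i(t)-p_i\|_1\le8LK'n^{1-s/2}.$$

For $s=2$, the bounds in (ii) and (iii) do not depend on $n$.

### B. Reduction to a Lipschitz Map

For the rest of this section, assume A.2 with $s=1$ and put $\kappa=4m^2L$. Given $w\in(\mathbb R^m)^n$ and $z\in\mathbb R^m$, say that $p$ *clears* $(w,z)$ if
$$p_i\in BR\big(w_i+\kappa(z-\bar p)\big)\quad\text{for all } i.$$

**Lemma 1.** *Every pair $(w,z)$ is cleared by some profile, and all such profiles have the same centroid $R(w,z)$. Moreover:*

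*(i) $R(w,\cdot)$ is $1$-Lipschitz, and every $p\in\Delta^n$ satisfies*
$$\kappa\|\bar p-R(w,z)\|^2\le\rho\big(p;w,\kappa(z-\bar p)\big).$$

*(ii) If $w$ and $w'$ differ for one player only, then $\|R(w,z)-R(w',z)\|\le\sqrt2/n$.*

*(iii) In general, $\|R(w,z)-R(w',z)\|\le\frac1{2L}\max_i\|w_i-w_i'\|_\infty$.*

*Proof:* Any maximizer over $\Delta^n$ of $\frac1n\sum_ip_i\cdot w_i-\frac\kappa2\|z-\bar p\|^2$ clears $(w,z)$, by the first-order conditions.

Let $p$ be arbitrary, put $\rho=\rho(p;w,\kappa(z-\bar p))$, and let $p'$ clear $(w,z')$. Then
$$\frac1n\sum_i(p_i-p_i')\cdot\big(w_i+\kappa(z-\bar p)\big)\ge-\rho,$$
$$\frac1n\sum_i(p'_i-p_i)\cdot\big(w_i+\kappa(z'-\bar p')\big)\ge0.$$
Adding these gives
$$\kappa\|\bar p-\bar p'\|^2\le\kappa(\bar p-\bar p')\cdot(z-z')+\rho .$$
This proves uniqueness of the centroid and (i).

For the remaining parts, let $p$ clear $(w,z)$ and let $p'$ clear $(w',z)$. The shift faced under $p$ minus the shift faced under $p'$ is $D=\kappa(\bar p'-\bar p)$.

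If $w_j=w_j'$ for all $j\ne i$, then $(p_j-p_j')\cdot D\ge0$ for these $j$. Summing yields
$$\|\bar p-\bar p'\|^2\le\tfrac1n(p_i-p_i')\cdot(\bar p-\bar p'),$$
which proves (ii).

For (iii), let $\gamma=\max_i\|w_i-w_i'\|_\infty$. Suppose that some nonempty proper set $S$ of actions satisfies
$$\min_{a\in S}D(a)>\max_{b\notin S}D(b)+2\gamma.$$
For every player, the advantage of any $a\in S$ over any $b\notin S$ is then strictly larger in the problem cleared by $p$ than in the problem cleared by $p'$. Hence, if $p_i'$ uses an action in $S$, then $p_i$ is supported in $S$. It follows that $\sum_{a\in S}D(a)\le0$. But $S$ indexes the strictly largest coordinates of a vector with sum zero, so this sum is positive, a contradiction.

Thus consecutive coordinates of $D$, in sorted order, differ by at most $2\gamma$. Since they sum to zero, $\|D\|\le2m^2\gamma$. Dividing by $\kappa$ proves (iii). ∎

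Write $v(x)=(v_1(x),\dots,v_n(x))$. By Lemma 1(iii), the map $x\mapsto R(v(x),z)$ is a contraction of $\Delta$ with constant $1/2$. Let $X(z)$ be its fixed point, and define
$$H(z)=z-X(z).$$

**Lemma 2.** *The map $H:\mathbb R^m\to\mathbb R^m$ is $3$-Lipschitz. For every $\varepsilon$-model $V$, every $p$ and every $z$,*
$$\|\bar p-X(z)\|\le\varepsilon+\sqrt{\rho\big(p;V(p),\kappa(z-\bar p)\big)}. \tag{3}$$

*Proof:* Lemma 1 gives
$$\|X(z)-X(z')\|\le\|z-z'\|+\tfrac12\|X(z)-X(z')\|.$$
So $X$ is $2$-Lipschitz and $H$ is $3$-Lipschitz.

Let $\rho$ be the regret in (3). Comparing both $\bar p$ and $X(z)$ with $R(V(p),z)$, we obtain
$$\|\bar p-X(z)\|\le\sqrt{\rho/\kappa}+\frac{\varepsilon+L\|\bar p-X(z)\|}{2L}.$$
Since $\kappa\ge4$ and $L\ge1$, this implies (3). ∎

### C. Stable Values of a Lipschitz Map

The map $H$ depends on the population, and we have no control of its derivatives beyond the Lipschitz bound. We show that, for most target values, it is nevertheless close to an invertible affine map at a suitable scale around every approximate solution.

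In this subsection $H:\mathbb R^m\to\mathbb R^m$ is any $3$-Lipschitz map, and $c,C>0$ depend only on $m$. A *cube* is a half-open dyadic subcube of $Q_0=[-2,2)^m$. For a cube $Q$ with diameter $r_Q$, let $B_Q$ be the concentric closed ball of radius $2r_Q$, and put
$$\beta(Q)=r_Q^{-1}\min_{\ell\text{ affine}}\ \max_{B_Q}\|H-\ell\|\le6.$$
The next lemma is a form of Dorronsoro's estimate [14]. We include a proof for completeness.

**Lemma 3.** $\sum_Q\beta(Q)^{m+2}|Q|\le C$.

*Proof:* Fix $Q$ and write $r=r_Q$. The best affine approximation $\ell^*$ to $H$ in $L^2(B_Q)$ is $C$-Lipschitz, because it is an orthogonal projection and $H$ is within $6r$ of a constant on $B_Q$. The error $\|H-\ell^*\|$ is at least $\beta(Q)r$ at some point of $B_Q$. It is therefore at least $\beta(Q)r/2$ on a subset of volume $c(\beta(Q)r)^m$. Consequently every affine $\ell$ satisfies
$$\int_{B_Q}\|H-\ell\|^2\ge c\,(\beta(Q)r)^{m+2}. \tag{4}$$

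Multiply $H-H(0)$ by a fixed smooth, compactly supported cutoff equal to $1$ on $B(0,14\sqrt m)$. The resulting map $G$ satisfies $\|DG\|_{L^2}\le C$. Define $G_r$ by $\widehat G_r(\omega)=e^{-r^2\|\omega\|^2}\widehat G(\omega)$, and set
$$I(r)=r^{-m}\int_{\|h\|\le3r}\int_{\mathbb R^m}\|G(z+h)-G_r(z)-DG_r(z)h\|^2\,dz\,dh .$$
If $z\in Q$ and $r_Q=r$, then $B_Q\subset B(z,3r)$. Hence (4) gives
$$\sum_{Q:\,r_Q=r}\beta(Q)^{m+2}|Q|\le Cr^{-2}I(r).$$
For $\|h\|\le3r$,
$$\big|e^{i\omega\cdot h}-e^{-r^2\|\omega\|^2}(1+i\omega\cdot h)\big|\le C\min(1,r^2\|\omega\|^2).$$
Summing over the dyadic diameters and using Plancherel's theorem,
$$\sum_rr^{-2}I(r)\le C\int\|\widehat G\|^2\sum_r\min(r^{-2},r^2\|\omega\|^4)\,d\omega\le C\int\|\omega\|^2\|\widehat G\|^2d\omega\le C.$$
∎

**Lemma 4.** *For each $\theta\in(0,1)$ there are a constant $K_0\le\exp(C\theta^{-(m+3)})$, independent of $H$, and a Borel set $Z$ with $|Z|\le\theta$, such that the following holds. Suppose that*
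$$y\notin Z,\qquad z_0\in Q_0,\qquad0<\delta\le1/K_0,\qquad\|H(z_0)-y\|\le\delta.$$
*Then there are $0<r\le K_0\delta$ and an invertible matrix $A$ such that, on the closed ball $B=B(z_0,r)$,*
$$z-A^{-1}\big(H(z)+e-y\big)\in B\quad\text{for all } z\in B,\ \|e\|\le\delta. \tag{5}$$

*Proof:* Let $b\in(0,1)$ and an integer $N\ge1$ be chosen below. Call a cube $Q$

- *rough* if $\beta(Q)>b$;
- *deep* if it is contained in at least $N$ rough cubes;
- *singular* if some affine map $\ell$ is within $br_Q$ of $H$ on $B_Q$ and has a linear part with least singular value at most $4b$.

Let $Z_1$ be the union, over singular cubes $Q$, of the closed $br_Q$-neighborhoods of $H(Q)$. Each such neighborhood has diameter at most $5r_Q$. It lies within $2br_Q$ of $\ell(Q)$, and hence in a slab of width $8br_Q$. Its volume is therefore at most $Cb|Q|$. Only the maximal singular cubes are needed in the union, and they are disjoint. Thus $|Z_1|\le Cb$.

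Let $Z_2$ be the union, over deep cubes $Q$, of the closed $r_Q$-neighborhoods of $H(Q)$. Each has volume at most $C|Q|$. Passing again to maximal cubes and using Lemma 3,
$$|Z_2|\le C\,\Big|\bigcup_{Q\text{ deep}}Q\Big|\le\frac CN\sum_{Q\text{ rough}}|Q|\le\frac{C}{Nb^{m+2}} .$$
Choose $b=c\theta$ and $N=\lceil C\theta^{-(m+3)}\rceil$ so that $Z=Z_1\cup Z_2$ has volume at most $\theta$. Put $K_0=2^N/b$.

Given $y,z_0,\delta$, let $Q_1\ni z_0$ be the cube with $\delta/b\le r_{Q_1}<2\delta/b$. Let $Q_2,\dots,Q_N$ be its successive ancestors. They exist because their diameters are less than $K_0\delta\le1$.

For every $j$, the point $y$ is within $\delta\le br_{Q_j}$ of $H(Q_j)$. Since $y\notin Z_1$, none of these cubes is singular. Since $y\notin Z_2$, the cube $Q_1$ is not deep, so some $Q=Q_j$ is not rough.

Put $r=r_Q$. On $B_Q\supset B(z_0,r)$, the map $H$ is within $br$ of an affine map whose linear part $A$ satisfies $\|A^{-1}\|<1/(4b)$. For $z\in B(z_0,r)$ and $\|e\|\le\delta$,
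$$\|H(z)+e-y-A(z-z_0)\|\le2br+2\delta\le4br.$$
Applying $A^{-1}$ gives (5). ∎

### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2:* Apply Lemma 4 to the map $H$ of Lemma 2, with $\theta=\frac\eta2(2/\kappa)^m$. Then $y=\lambda/\kappa$ lies outside $Z$ with probability at least $1-\eta/2$. Fix such a $\lambda$.

Given $V,V'$ and $p$, put
$$\delta=\varepsilon+\sqrt{\rho(p;V(p),\lambda)},\qquad z_0=\bar p+y\in Q_0.$$
If $\delta=0$, take $p'=p$. If $\delta>1/K_0$, any equilibrium of $V'$ satisfies (2) with $K=2K_0$. In the remaining case, note that $\kappa(z_0-\bar p)=\lambda$, so (3) gives
$$\|H(z_0)-y\|=\|\bar p-X(z_0)\|\le\delta.$$

Let $B$ and $A$ be given by Lemma 4, and let $\Pi$ be the Euclidean projection onto $B$. Consider the following correspondence from $B\times\Delta^n$ to itself:
$$(z,p')\mapsto\Big\{\Pi\big(z-A^{-1}(z-\bar p'-y)\big)\Big\}\times\prod_{i=1}^nBR\big(V_i'(p')+\kappa(z-\bar p')\big).$$
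It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(z,p')$.

At this point $p'$ clears $(V'(p'),z)$. By (3), $z-\bar p'=H(z)+e$ with $\|e\|\le\varepsilon\le\delta$. By (5), the argument of $\Pi$ already lies in $B$. The first fixed-point equation therefore reduces to $z-\bar p'=y$.

Hence $\kappa(z-\bar p')=\lambda$, so $p'\in E(V',\lambda)$. Moreover,
$$\|\bar p'-\bar p\|=\|z-z_0\|\le K_0\delta.$$
This proves (i).

By (3), each mean-field centroid $x$ gives a solution $z=x+y\in Q_0$ of $H(z)=y$. The area formula gives
$$\int\#\{z\in Q_0:H(z)=y\}\,dy=\int_{Q_0}|\det DH|\le12^m.$$
By Markov's inequality, there are at most $2(6\kappa)^m/\eta$ such centroids, outside a set of shifts of probability at most $\eta/2$. Taking $K$ to be the larger of this number and $2K_0$ completes the proof. ∎

*Proof of Theorem 3:* Let $K$ be the constant of Theorem 2 for failure probability $\eta/2$, and put $t=2(1+LK)\varepsilon$. Call player $i$ *undecided at $z$* if two coordinates of
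$$v_i(X(z))+\kappa\big(z-X(z)\big) \tag{6}$$
differ by at most $t$. Let $U(z)$ be the number of undecided players.

Let $X^i(z)$ be defined like $X(z)$, with $\xi_i$ replaced by $0$. It is independent of $\xi_i$. Parts (ii) and (iii) of Lemma 1 give
$$\|X(z)-X^i(z)\|\le\tfrac12\|X(z)-X^i(z)\|+\sqrt2/n,$$
so $\|X(z)-X^i(z)\|\le3/n$. Replacing $X$ by $X^i$ in (6) thus moves each coordinate by at most $3(L+\kappa)/n$.

Condition on the noise of the other players and use A.4. For each fixed $z$,
$$\mathbb P(i\text{ is undecided at }z)\le m^2\sigma\big(t+6(L+\kappa)/n\big)\le C_1\varepsilon,$$
where $C_1$ depends only on $m,L,\sigma,\eta$. Here we used $\varepsilon\ge1/n$.

Let $S=\{z\in Q_0:U(z)>K'n\varepsilon\}$. Markov's inequality and Fubini's theorem give $\mathbb E|S|\le4^mC_1/K'$. Since $H$ is $3$-Lipschitz and $\lambda$ is independent of the noise,
$$\mathbb P\big(\lambda\in\kappa H(S)\big)\le(6\kappa)^mC_1/K'.$$
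Choose $K'$ so that this is at most $\eta/2$.

With probability at least $1-\eta$, the shift then avoids both $\kappa H(S)$ and the exceptional set of Theorem 2(i). These events are measurable in $(\xi,\lambda)$, because $H$ depends continuously on $\xi$ and the sets are built from countably many open or closed conditions.

Fix such an outcome and let $p\in E(V,\lambda)$. Two applications of Theorem 2(i) give $p^0\in E(V^0,\lambda)$ and $p'\in E(V',\lambda)$ such that both $\bar p$ and $\bar p'$ are within $K\varepsilon$ of $\bar p^0$.

Put $z=\bar p^0+\lambda/\kappa$. By (3), $X(z)=\bar p^0$. Hence $\kappa H(z)=\lambda$, and so $z\notin S$. Both $V_i(p)+\lambda$ and $V_i'(p')+\lambda$ are within $(1+LK)\varepsilon=t/2$ of (6) in every coordinate. A player who is not undecided at $z$ therefore has the same unique best action in both equilibria. ∎

## V. SHARPNESS

The examples below have three actions and a large even number of players. Parts (i) and (ii) extend to every $m\ge3$ by adding dominated actions.

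**Theorem 4.**

*(i) For each $s\in[1,2]$ there are games satisfying A.2 with an absolute constant $L$ in which, for every $\lambda\in[-1,1]^3$, the centroids of any MCE and any NE are at least $n^{-s/2}$ apart.*

*(ii) There is a sequence of games that satisfies A.2 for every $s<1$, with $L=L(s)$ independent of $n$, and has the following property. With probability tending to $1$, the centroid of some MCE is at distance at least $1/8$ from the centroid of every NE.*

*(iii) For $m=3$, $L=1$ and small $\eta$, any constant valid in Theorem 2 satisfies $K\ge\exp(c\eta^{-1/12})$, where $c>0$ is absolute.*

By Proposition 1, the MCE in (ii) is an $o(1)$-Nash equilibrium in utilities. Below the Lipschitz threshold, closeness in utilities thus says nothing about closeness of the equilibria, even generically.

*Proof of (i):* Give half of the players the payoff vector $(0,0,3)$. Give the others, indexed by $j=1,\dots,n/2$, the vector
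$$\big(10-40j/n+2000\,|x_3-x^*|^s,\ \ 0,\ \ -3\big),\qquad x^*=\frac{n}{2(n-1)}.$$
In either kind of equilibrium, the first group plays action 3 and the second group never does.

In a NE, a player of the second group faces $x_3=x^*$ with certainty. Hence $\bar p(1)$ is within $1/n$ of $(10+\lambda_1-\lambda_2)/40$.

In an MCE, she believes that this share is $W=\mathrm{Bin}(n-1,\frac12)/(n-1)$. Hence $\bar p(1)$ is within $1/n$ of $(10+\lambda_1-\lambda_2+\gamma)/40$, where $\gamma=2000\,\mathbb E|W-x^*|^s=o(1)$.

The fourth central moment of $W$ is at most $3\,\mathrm{Var}(W)^2$. By symmetry and Hölder's inequality,
$$\mathbb E|W-x^*|\ge\mathbb E|W-\tfrac12|\ge\sqrt{\mathrm{Var}(W)/3}\ge\frac1{4\sqrt n}.$$
Jensen's inequality gives $\gamma\ge125n^{-s/2}$. The centroids therefore differ by at least $\gamma/40-2/n\ge n^{-s/2}$. ∎

*Proof of (ii):* Identify $x\in\Delta$ with $(x_1,x_2)$. Label the players $(k,j)$, with $k\in\{1,2\}$ and $1\le j\le n/2$. Player $(k,j)$ receives $0$ from action 3, receives $-3$ from action $3-k$, and receives
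$$x_k-g_k(x)-j/n$$
from action $k$. The map $g:\mathbb R^2\to\mathbb R^2$ is defined below. Action $3-k$ is strictly dominated for this player. Put $\mu_k=\lambda_k-\lambda_3$. The vector $\mu\in[-2,2]^2$ has a bounded density.

*Step 1: a map onto a tree.* Choose an integer $J$ so that $\delta=2^{1-J}$ lies between $n^{-1/2}\log^4n$ and twice this number. Put
$$r_l=2^{-l}\,\frac{l+2}{16(l+1)}.$$
Start with $S_\emptyset=[\frac18,\frac38]^2$, a square of half-side $r_0$. Consider a word $w=(w_1,\dots,w_l)$ with letters in $\{\pm1\}^2$. Let $S_w$ be the square of half-side $r_l$ concentric with quadrant $w_l$ of the square $S_{(w_1,\dots,w_{l-1})}$.

The margin between $S_w$ and the boundary of that quadrant is $2^{-l}/(16l(l+1))$. Let $\chi_w$ equal $1$ on $S_w$, decrease linearly with sup-norm distance across the margin, and vanish outside the quadrant. Define
$$T^l=2^{1-l}\sum_{|w|=l}w_l\,\chi_w,\qquad T=\sum_{l=1}^JT^l.$$
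The map $T^l$ has size $O(2^{-l})$ and Lipschitz constant $O(l^2)$.

Put $t_w=\sum_{l\le|w|}2^{1-l}w_l$. The image of $T$ lies in the segments that join each $t_w$ to the point of its parent word. On a *leaf* $S_w$, meaning $|w|=J$, the map $T$ equals $t_w$. Every point of $[-2,2]^2$ is within $\delta$, in sup norm, of some leaf value $t_w$.

*Step 2: the payoffs.* Fix a Lipschitz map $\zeta:\mathbb R^2\to[-1,1]^2$ that is the identity on $[-\frac12,\frac12]^2$ and vanishes outside $(-1,1)^2$. Let $o_w$ be the center of $S_w$, and put
$$F(x)=\sum_{|w|=J}\zeta\Big(\frac{x-o_w}{r_J}\Big),$$
$$\alpha_1(x)=\max\{\sin(\sqrt n\,x_1),0\},\qquad\alpha_2(x)=\max\{-\sin(\sqrt n\,x_1),0\}.$$
The Lipschitz constant of $F$ is $O(1/\delta)$.

Let $h$ be the empirical distribution of $n-1$ independent draws from $x$. By the Berry–Esseen theorem, there is an absolute $c_0>0$ such that $\mathbb E_x\alpha_k(h)\ge c_0$ for both $k$, all $x\in S_\emptyset$ and all large $n$. Define
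$$g_k=T_k+(4/c_0)\,\delta\,F_k\,\alpha_k .$$
The second term has size $O(\delta)$ and Lipschitz constant $O(\log^4n)$. All payoffs are therefore $\Lambda$-Lipschitz, where $\Lambda=C\log^4n$ and $C$ is absolute.

A function bounded by $a$, with Lipschitz constant $b$, has $s$-Hölder constant at most $(2a)^{1-s}b^s$. For $s<1$, the $s$-Hölder constant of $g$ is thus at most a constant multiple of
$$\sum_{l\ge1}2^{-l(1-s)}l^{2s}+\delta^{1-s}\log^{4s}n.$$
This is bounded in $n$, so A.2 holds as claimed.

*Step 3: some MCE has its centroid in $S_\emptyset$.* Choose a leaf with $\|t_w-\mu\|_\infty\le\delta$, and write $\hat g(x)=\mathbb E_xg(h)$. Let $x=o_w+r_Ju$ with $u\in[-\frac12,\frac12]^2$. Since $\mathbb E_x\|h-x\|=O(n^{-1/2})$ and $T$ is $O(\log^3n)$-Lipschitz,
$$\hat g_k(x)=t_{w,k}+(4/c_0)\,\delta\,u_k\,\mathbb E_x\alpha_k(h)+o(\delta),$$
uniformly in $w$ and $u$. For large $n$ it follows that
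$$\pm\big(\hat g_k(x)-\mu_k\big)\ge\delta/2>1/n\quad\text{when }u_k=\pm\tfrac12. \tag{7}$$

Suppose the advantage of action $k$ over action 3 for player $(k,j)$ is $\tau_k-j/n$. Best responses can produce the share $x_k\in(0,\frac12)$ whenever $(x_k,\tau_k)$ lies on the staircase curve formed by the segments
$$\big[\tfrac{j-1}n,\tfrac jn\big]\times\big\{\tfrac jn\big\}\qquad\text{and}\qquad\big\{\tfrac jn\big\}\times\big[\tfrac jn,\tfrac{j+1}n\big].$$
On this curve $|\tau_k-x_k|\le1/n$.

For each $k$, parametrize by $[0,1]$ an arc of the staircase along which $u_k$ goes from $-\frac12$ to $\frac12$. On the resulting parameter square, consider the continuous functions
$$\tau_k-x_k+\hat g_k(x)-\mu_k,\qquad k=1,2.$$
By (7), the $k$th function has opposite signs on the two faces of the $k$th parameter. The Poincaré–Miranda theorem gives a common zero. There, $\tau_k-j/n$ is exactly the mean-centric advantage of player $(k,j)$ at centroid $x$. Hence $x\in S_\emptyset$ is the centroid of an MCE.

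*Step 4: for most shifts, every NE is far from $S_\emptyset$.* Let $p$ be a NE with centroid $x$ and with $b$ randomizing players. Put $\tau_k=x_k-g_k(x)+\mu_k$. By (1), the true advantage of player $(k,j)$ differs from $\tau_k-j/n$ by at most
$$e=2\Lambda(\sqrt b+1)/n.$$
She plays $k$ if $j<n(\tau_k-e)$, and she plays 3 if $j>n(\tau_k+e)$. Therefore
$$b\le2(2ne+1)=8\Lambda(\sqrt b+1)+2.$$
This gives $\sqrt b=O(\Lambda)$ and $e=O(\Lambda^2/n)$.

If both coordinates of $x$ lie in $(0,\frac12)$, counting the players who choose action $k$ gives $|x_k-\tau_k|\le e+1/n$. In that case $\mu$ is within $O(\Lambda^2/n)$ of the image of $g$.

Since $\alpha_1\alpha_2=0$, the image of each leaf under $g$ lies in a cross with arms of length $O(\delta)$. Off the leaves, $g=T$. The whole image of $g$ is thus covered by $O(4^J)$ segments of total length $O(2^J)$. Its $O(\Lambda^2/n)$-neighborhood has area
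$$O\big(2^J\Lambda^2/n+4^J\Lambda^4/n^2\big)=o(1).$$
With probability tending to $1$, every NE therefore has $x_1$ or $x_2$ in $\{0,\frac12\}$. Its centroid is then at distance at least $1/8$ from $S_\emptyset$. Together with Step 3, this proves (ii). ∎

*Proof of (iii):* Divide the maps $v_i$ in (ii) by $\Lambda$, so that they are $1$-Lipschitz. The equilibria of the new game at shift $\lambda/\Lambda$ are those of the old game at shift $\lambda$. For large $n$, the distance $\bar d(MCE,NE)$ is therefore at least $1/8$ with probability at least $\Lambda^{-3}/2$.

If $\eta<\Lambda^{-3}/2$, Corollary 1(i) forces $4Kn^{-1/2}\ge1/8$. Since $\Lambda=C\log^4n$, we may choose $\log n$ of order $\eta^{-1/12}$. ∎

## VI. CONCLUSIONS

For most common shifts of a Lipschitz anonymous game, the MCE and the exact NE have nearly the same centroids, with optimal rates and with constants that do not depend on the population. When payoffs are smooth and private utilities are noisy, replacing all opponents by their centroid changes the equilibrium strategies of only a bounded number of players. In the smooth games where ECFP is known to converge, it therefore learns a NE up to a bounded total error. Below Lipschitz regularity, an MCE can be almost optimal for every player and still be far from every NE.

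The NE obtained here may be mixed, and the examples of Section V are not claimed to satisfy A.3. It remains open whether the potential structure lowers the regularity threshold, and whether $K$ can be made polynomial in $1/\eta$ when $s=2$.
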